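# Piecewise linear activations put every polynomial landscape into the loss surfaces of deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise linear activations partition the loss surface of a neural network into smooth cells. With one hidden layer, each cell behaves like a convex problem, and He, Wang and Tao (2020) asked whether deep networks have a similar structure. We prove that the cells of deep networks contain *every polynomial landscape, exactly, on typical data*. Draw $n$ samples from a distribution with noisy labels or a smooth nonlinear target. With probability at least $1-e^{-cn}$, the following holds simultaneously for all integer polynomials $F$ of circuit size $T\le cn$. In every network with at least four hidden layers of width at least $CT$, the empirical risk equals $\psi(F(u))+\|v\|^2$ in suitable coordinates on an open subset of a cell, where $\psi'>0$. The activation can be any nonlinear piecewise linear function, and there is no regularizer. Consequently, one cell can hold local minima at exponentially many heights, valleys of arbitrarily complicated topology, and minima that are flat to exponentially high order.

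## 1 Introduction

A theory of loss surfaces should tell us which shapes training can encounter. For piecewise linear activations, He et al. (2020) gave two answers. Spurious local minima exist at every depth, on essentially every dataset. Yet with one hidden layer the geometry is orderly: within a cell of constant activation pattern, every local minimum is optimal for that cell. They left open whether deep networks are equally orderly, and asked for a description of their local minimum valleys, including flatness and volume.

There is good reason to expect order on typical data. Known constructions of complicated solution sets use carefully designed samples (Abrahamsen et al., 2021; Bertschinger et al., 2023), while generic labels make the interpolating solutions a smooth manifold (Cooper, 2018). This paper shows that the expectation is false.

> *On a typical training set, the loss surface of a sufficiently wide piecewise linear network with four or more hidden layers contains an exact, full-dimensional copy of the landscape of every integer polynomial whose size is at most proportional to the sample size.*

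The copy is an open subset of parameter space, so it accounts for every direction in which the weights can move. Its minima are local minima of the network, and its saddles are saddles of the same index. The training set is drawn first, and the same set serves all polynomials, activations and architectures.

The proof has four stages: (1) we express any polynomial through the partial minimum of a product of ratios; (2) we find many small patches of samples in a random training set; (3) we construct a cell in which the patches see the polynomial only through that product; and (4) we minimize out the other variables.

The theorem has three consequences for local minimum valleys.

- **Heights.** One cell can contain local minima with exponentially many different risks. Every finite pattern of nondegenerate minima and saddles of a smooth function occurs.
- **Topology.** Every finite connected simplicial complex is a retract of a valley.
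- **Flatness and volume.** A valley can be singular, and the risk can be flat across it to exponentially high order.

**Notations.** We write $[N]=\{1,\dots,N\}$, $Q=[-1,1]^p$ and $\rho(x)=\max(x,0)$. The space of affine functions on $\mathbb R^d$ is $\mathrm{Aff}$. An open ball around $0\in\mathbb R^a$, of some positive radius, is $B^a$. Smooth means $C^\infty$.

## 2 Related work

**Spurious minima and cells.** Yun et al. (2019), He et al. (2020) and Christof and Kowalczyk (2022) construct spurious minima by making a network imitate a linear model. Ding et al. (2019) treat smooth activations, and Zimmermann et al. (2026) give a population example that survives arbitrary overparameterization. Cells are studied by Soudry and Hoffer (2018) and Laurent and von Brecht (2018). Karhadkar et al. (2024) show that most activation regions of mildly overparameterized shallow networks have no bad differentiable minima. These works concern the existence of bad minima, whereas we ask which landscapes can occur.

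**Universality.** Following experiments by Skorokhodov and Burtsev (2019), Czarnecki et al. (2019) prove that every low-dimensional pattern appears approximately on an affine slice of a large network's loss surface. The transverse directions are uncontrolled, so a minimum on their slice need not be a critical point. Abrahamsen et al. (2021) and Bertschinger et al. (2023) encode polynomial equations in exact fitting problems, in the tradition of Mnëv (1988). Their data and architectures are built from the equations. These are the closest earlier results. Our copies are exact and full-dimensional, and we do not choose the data.

**Regularity of minima.** Rebjock and Boumal (2023) prove that the Morse–Bott property, quadratic growth and the Polyak–Łojasiewicz inequality are locally equivalent for $C^2$ functions. Degeneracy is central to singular learning theory (Watanabe, 2009). It has been studied for labels generated by a smaller network (Zhang et al., 2023) and at parameters associated with subnetworks (Nurisso et al., 2026; Kohn et al., 2026). The degeneracies below are prescribed in advance and occur on random data.

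## 3 Deep networks contain every polynomial landscape

### 3.1 Preliminaries

Let $f_\theta:\mathbb R^d\to\mathbb R$ be a fully connected network with biases and an affine output layer. Its activation $h$ is continuous, piecewise linear with finitely many pieces, and not affine. The empirical risk is

$$\hat{\mathcal R}(\theta)=\frac1n\sum_{i=1}^n l\big(y^{(i)},f_\theta(x^{(i)})\big).$$

**Definition 1 (Cell).** Assign an open linear piece of $h$ to every pair consisting of a hidden neuron and a sample. The corresponding *cell* is the open set of parameters for which every preactivation lies in its assigned piece.

**Definition 2 (Size).** The *size* of $F\in\mathbb Z[u_1,\dots,u_p]$, $p\ge1$, is $p$ plus the least number of additions, subtractions and multiplications needed to compute $F$ from $1,u_1,\dots,u_p$. Intermediate results may be reused.

For example, $u^{2^t}$ has size at most $t+1$.

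### 3.2 Main result

**Assumption 1.** The loss is nonnegative and smooth in the prediction, with positive second derivative. The loss and its first two derivatives are jointly continuous in label and prediction. Either $l(y,\cdot)$ is minimized at $y$ for all real $y$ (*regression*), or $l(y,\hat y)=\log(1+e^{-y\hat y})$ with $y=\pm1$.

**Assumption 2.** The samples are independent with distribution $\mathcal D$, and $d\ge2$. We have $\mathcal D\ge c_0\mathcal D_0$ for some $c_0>0$, where under $\mathcal D_0$ the input is uniform on a ball and one of the following holds:

- (a) the label is independent of the input and is not almost surely constant;
- (b) the loss is a regression loss and $y=f_*(x)$, where $f_*$ is $C^2$ and not affine on the ball.

Assumption 2 constrains only an arbitrarily small part of the distribution. Case (a) covers every continuous joint density, and every binary classification problem whose classes have overlapping continuous densities. Case (b) covers noiseless regression.

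**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $\mathcal D$ and $l$, such that the training set has the following property with probability at least $1-e^{-cn}$.*

*Take any activation $h$ as above, any $F\in\mathbb Z[u_1,\dots,u_p]$ of size $T\le cn$, and any network with at least four hidden layers, each of width at least $CT$. Then some cell contains an open set $\Omega$ with a diffeomorphism*

$$(u,v,w):\Omega\longrightarrow(-1,1)^p\times B^a\times B^b$$

*such that, throughout $\Omega$,*

$$\hat{\mathcal R}=\psi(F(u))+\|v\|^2. \tag{1}$$

*Here $\psi$ is smooth and $\psi'>0$. Moreover, $\hat{\mathcal R}>\inf_\theta\hat{\mathcal R}(\theta)$ on $\Omega$, so its local minima there are spurious.*

There is no upper bound on width or depth. Some depth is necessary. For one hidden layer and two-piece activations, He et al. (2020, Theorem 2) exclude local minima of different heights in one cell.

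### 3.3 Proof skeleton

The difficulty is that random data supply only uncontrolled constants, while the critical points of $F$ can depend on exact coincidences among its coefficients. We therefore store $F$ entirely in the activation pattern.

**Stage (1): From polynomials to products of ratios.** The identity

$$\frac{(A+B)^2}{AB}=4+\frac{(A-B)^2}{AB}$$

turns an equation $A=B$ between positive quantities into a penalty that needs no external constant. We multiply such penalties over a circuit for $F$. Adding $F$ as an objective would pull the minimizer away from the equations. To prevent this, the circuit also computes its own back-propagation, and further ratios cancel the pull exactly. This combines the multiplier functions of Fletcher (1970) with the linear-size differentiation of Baur and Strassen (1983). The result is one product $\Psi$.

**Stage (2): Patches in random data.** A patch consists of eight groups of samples in a thin slab. The network's predictions on it determine a number $s$, the logarithm of a ratio of two mixed differences. A random training set contains linearly many patches of the kind we need.

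**Stage (3): A cell that couples the patches.** We choose an activation pattern for which the only relation between the patches is $\sum_i s_i=\log\Psi$. It holds identically in the weights, including those of spare neurons. To pass from ReLU to general $h$, we use the scaling device of He et al. (2020).

**Stage (4): The normal form.** The data would prefer a smaller value of $\sum_i s_i$ than the cell allows. Their best attainable risk is therefore an increasing function of $\Psi$. All dependence on the particular samples is absorbed into $\psi$ and the coordinates.

The complete proof is in Appendix A.

## 4 The local minimum valleys of deep networks

### 4.1 Preliminaries

**Definition 3 (Valley).** A *local minimum valley* is a path component of the set of local minima that lie in a given cell and have a given risk.

**Definition 4 (Retract).** A subset $V$ of a space $\mathcal V$ is a *retract* if a continuous map $\mathcal V\to V$ fixes every point of $V$. The homology and homotopy groups of $V$ then inject into those of $\mathcal V$.

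Throughout this section we work on the event of Theorem 1. Networks have at least four hidden layers, and $m$ is their least width. We assume that $\min(m,n)$ is sufficiently large, depending on any function or complex that is being prescribed. The constant $c'>0$ depends only on $\mathcal D$ and $l$.

### 4.2 Main results

**Corollary 1 (Critical points).** *The critical points in $\Omega$ are given by $\nabla F(u)=0$ and $v=0$. This correspondence preserves local minimality, the number of negative Hessian eigenvalues, and the order of the critical values. In particular:*

1. *Some cell contains local minima with at least $2^{c'\min(m,n)}$ different risks.*
2. *Suppose that a $C^2$ function on $Q$ has only interior nondegenerate critical points, with distinct values. Then some $\Omega$ has exactly one critical ball for each of them, with the same indices and order.*

A valley extends beyond $\Omega$, and could in principle become simpler there. The next theorem excludes this.

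**Theorem 2 (Topology of valleys).** *The set $\Omega$ in Theorem 1 can be chosen with the following property. Let $V\subset(-1,1)^p$ be a connected component of a level set of $F$ in $\mathbb R^p$, consisting of local minimizers. Then $\{u\in V,\ v=0,\ w=0\}$ is a retract of the entire valley containing it. Different sets $V$ lie in different valleys.*

*In particular, every finite connected simplicial complex is homeomorphic to a retract of a valley.*

**Corollary 2 (Flatness and volume).** *Let $p\ge1$ and $D\ge2$ be integers with $p\log D\le c'\min(m,n)$. There is a local minimum inside a cell, of risk $R_0$, near which*

$$\hat{\mathcal R}-R_0\asymp\|u\|^{2D}+\|v\|^2 .$$

*Quadratic growth fails there. In a small neighborhood, the set $\{\hat{\mathcal R}\le R_0+t\}$ has volume $\asymp t^{a/2+p/(2D)}$ as $t\downarrow0$.*

Here $\asymp$ denotes equality up to positive constant factors.

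### 4.3 Discussions and proof techniques

**The structure of a cell.** Corollary 1 and Theorem 2 answer the question of He et al. (2020) negatively. The local minima in a deep cell need not share a risk or a valley. Any classification of them must include the local minimizers of all integer polynomials. For example, $F=(u_1u_2)^2$ gives a valley that is not a manifold.

**Genericity.** Sard's theorem makes generic labels a regular value of the prediction map, which controls interpolating solutions. It does not make the *predictions at a spurious minimum* a regular value. Corollary 2 shows that the usual regularity conditions cannot be assumed at all local minima merely because the data are random. The order of flatness can be exponential in $\min(m,n)$. As $m,n\to\infty$, every rational number occurs as a volume exponent modulo $\frac12$.

**Scope.** The sets $\Omega$ can be very thin, the slope $\psi'$ can be very small, and the constants depend on the input dimension. We do not claim that random initialization leads to these sets. The $w$ directions have no walls, so the results are consistent with the escape paths in very wide networks (Nguyen, 2019).

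The proofs are in Appendix B. Their main ingredient is that the coordinate $u$ remains defined along the entire valley.

## 5 Conclusion and future directions

From four hidden layers on, the loss surface of a sufficiently wide piecewise linear network contains arbitrary polynomial landscapes, even on typical data. Three questions remain.

- **Smaller depth.** What happens with two or three hidden layers?
- **Other dimensions.** The proof needs at least two inputs and a scalar output. Can these restrictions be removed?
- **Selection by training.** Which of these landscapes are reached from standard initializations?

## Appendix A. Proof of Theorem 1

### A.1 Stage (1)

A *register* is a positive rank-one matrix $X=(X^{jc})_{j,c\in\{0,1\}}$, so that $X^{00}X^{11}=X^{01}X^{10}$. For registers $X_1,\dots,X_N$ and nonempty $K\subset[N]$, put $X^{jc}(K)=\sum_{k\in K}X_k^{jc}$. A *ratio* is a function $X^{jc}(K)/X^{jc}(K')$, with the same *position* $(j,c)$ above and below.

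Dividing all registers entrywise by $X_1$ preserves rank one and every ratio. Let $\mathcal M$ be the manifold of tuples of registers in which $X_1$ is the all-ones matrix.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For every $F$ of size $T$, there are positive integers $N,E\le C_0T$, a number $\varepsilon>0$, a product $\Psi$ of at most $5E$ ratios, and a diffeomorphism $(u,e)$ from $\mathcal M$ onto an open subset of $\mathbb R^p\times\mathbb R^E$ containing $Q\times\{0\}$, such that for all $u$ near $Q$,*

$$\log\Psi(u,0)=E\log4+\log(1+\varepsilon F(u))\in(E,2E), \tag{2}$$

$$\nabla_e\log\Psi(u,0)=0,\qquad \nabla_e^2\log\Psi(u,0)\succ0. \tag{3}$$

*Proof.* All constants in this proof are absolute.

**Step (a). Programs.** Starting from $X_1$, a *program* appends registers one at a time. In each new register three entries are *assigned*, and rank one determines the fourth. An assigned entry $x$ is either an input $2+u_i$, with each $i$ used once, or has an equation $A=B$ of one of the forms

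$$x=a,\qquad x=a+b,\qquad x+b=a.$$

Here $a,b$ are entries of distinct earlier registers, in the same position as $x$. The equations are not imposed on $\mathcal M$. Instead, the $i$th equation defines an *error* $e_i=\log(A_i/B_i)$. Let $E$ be the number of equations.

The entries are recovered recursively from $(u,e)$ by

$$x=\exp(e_i)a,\qquad x=\exp(e_i)(a+b),\qquad x=\exp(e_i)a-b. \tag{4}$$

Hence $(u,e)$ is a diffeomorphism onto the open set on which this recursion stays positive. We permit the third form only if $b\le a/2$ on $Q\times\{0\}$. The open set therefore contains $Q\times\{0\}$.

On $Q\times\{0\}$, the logarithm of each entry has bounded first and second derivatives with respect to its error and the logarithms of the at most three entries defining it. The chain rule and induction give

$$\|\nabla_e\log x\|,\ \|\nabla_e^2\log x\|\le C_1^N\quad\text{on }Q\times\{0\}, \tag{5}$$

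for every entry $x$ and every sum $x$ of two entries.

A value can be moved to an adjacent position: copy it into a new register and assign $1$, copied from $X_1$, to the other two entries. The relation $X^{00}=X^{01}X^{10}/X^{11}$ then supplies products and quotients. Thus, at $e=0$, each copy, move, sum, product, quotient or permitted difference costs $O(1)$ registers.

**Step (b). Compute $F$.** Represent every value in a circuit for $F$ as a formal difference of two positive values. Start with $u_i=(2+u_i)-2$ and $1=2-1$. Sums, differences and products of such pairs need only additions and multiplications. We obtain entries $P^+,P^-$ with $P^+-P^-=F$ at $e=0$. Each gate changes an upper bound $M\ge3$ to at most $2M^2$, so $P^\pm\le2^{2^{T+2}}$ on $Q$.

For an integer $t$ to be chosen, compute $G=2^{2^t}$ by repeated squaring. Then compute $\varepsilon=1/G$ and $g_0=G-P^-$, storing $P^+,P^-,g_0$ in the same position of distinct registers. Call this the *first program*. It has $N_1=O(T+t)$ registers. Put

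$$\delta=2^{2^{T+2}+1-2^t}.$$

If $\delta\le1$, the difference defining $g_0$ is permitted and $P^\pm/g_0\le\delta$ on $Q\times\{0\}$.

Define

$$\tau(A,B,g)=\log\frac{A+g}{B+g}=\log(1+A/g)-\log(1+B/g).$$

The function $\tau_0=\tau(P^+,P^-,g_0)$ equals $\log(1+\varepsilon F(u))$ at $e=0$.

**Step (c). Cancel the gradient.** For each equation $i$ of the first program, let $\lambda_i(u)=\partial_{e_i}\tau_0(u,0)$. Compute these numbers by back-propagation through the logarithms of the entries.

By (4) and the rank-one relation, every local derivative is $\pm1$ or, up to a known sign, a quotient of two entries. Its absolute value is at most $2$. The starting derivatives are signed sums of $P^+/(P^++g_0)$ and $P^-/(P^-+g_0)$, both at most $\delta$.

Accumulate the positive and negative contributions separately, omitting empty sums. This takes $O(1)$ subtraction-free operations per edge of the computation graph. Add $\varepsilon$ to both final totals. Appending $O(N_1)$ registers, we obtain entries whose values at $e=0$ satisfy

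$$\lambda_i=\lambda_i^+-\lambda_i^-,\qquad 0<\lambda_i^\pm\le C_2^{N_1}\delta\quad\text{on }Q.$$

The upper bound holds because the graph has $2^{O(N_1)}$ paths, each contributing at most $2^{O(N_1)}\delta$.

Provided this bound is at most $1/2$, we may also compute

$$g_i^\pm=B_i\,(1/\lambda_i^\pm-1)$$

in new registers, in the position of equation $i$. The complete program has $N=O(T+t)$ registers and $E\le3N$ equations. Define

$$\log\Psi=\sum_{i=1}^E\log\frac{(A_i+B_i)^2}{A_iB_i}+\tau_0-\sum_{i\text{ in first program}}\big[\tau(A_i,B_i,g_i^+)-\tau(A_i,B_i,g_i^-)\big].$$

The sums $A_i$ and $B_i$ involve disjoint sets of registers, so $\Psi$ is a product of at most $4E+1\le5E$ ratios.

The first sum equals $E\log4+2\sum_i\log\cosh(e_i/2)$. At $e=0$ its gradient vanishes and its Hessian is $\frac12\mathrm{Id}$. Each $\tau(A_i,B_i,g_i^\pm)$ vanishes whenever $e_i=0$. Its only nonzero first derivative at $e=0$ is therefore in the direction $e_i$, and equals $B_i/(B_i+g_i^\pm)=\lambda_i^\pm$. This proves the two identities in (2) and (3), wherever the recursion stays positive.

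**Step (d). Bound the Hessian.** As a function of $(\log A,\log g)$, the first and second partial derivatives of $\log(1+A/g)$ are at most $A/g$ in absolute value. In all the $\tau$ terms, these quotients are at most $2C_2^{N_1}\delta$. By (5), their total Hessian in $e$ has norm at most $C_3^{T+t}\delta$, with $C_3$ independent of $t$.

Take $t=C_4T$ for a sufficiently large absolute integer $C_4$. Since $\delta$ decreases doubly exponentially in $t$, all differences are then permitted, this Hessian has norm below $1/4$, and $|\log(1+\varepsilon F)|<1/4$ on $Q$. The inequalities in (2) and (3) follow on $Q$, and persist near $Q$ by continuity. ∎

### A.2 Stage (2)

Write $x=(x_1,x')$ with $x'=(x_2,\dots,x_d)$. Affine changes of the input are absorbed by the first layer. After such a change and a shrinking of the ball in Assumption 2, we may assume that the ball is centered at $0$ and, in case (b), that $\partial_2^2f_*\ne0$ on it. Choose $r_1<r_2<r_3$ near $0$. They divide the section $x_1=0$ of the ball into four nonempty open *bands* according to $x_2$.

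A *patch* $P$ is a finite list of samples divided into eight groups $(\nu,\alpha,\beta)\in\{1,2\}\times\{0,1\}^2$. The four groups with a given $\nu$ form a *half*. We require $x_2<r_2$ on half $1$ and $x_2>r_2$ on half $2$.

The parameters of a patch are

$$\xi=(z,a_1,a_2,b_1,b_2,\zeta_1,\zeta_2,\mu_2,s).$$

Here $z,a_\nu,b_\nu\in\mathrm{Aff}$, the $x_1$-coefficient of $z$ is $1$, the numbers $\zeta_\nu,s$ are real, and $\mu_2>0$. Put $\mu_1=e^s\mu_2$. On group $(\nu,\alpha,\beta)$ we predict with

$$f_{\nu\alpha\beta}=a_\nu+\alpha\zeta_\nu z+\beta b_\nu+\alpha\beta\mu_\nu z. \tag{6}$$

Let $L_P(\xi)$ be the summed loss of these predictions. The mixed difference of (6) in $\alpha,\beta$ is $\mu_\nu z$, which determines $\mu_\nu$ and $z$. The other parameters then follow, so $\xi\mapsto(f_{\nu\alpha\beta})$ is an injective immersion.

Call $\xi$ *admissible* if every sample in group $(\nu,\alpha,\beta)$ satisfies

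$$(2\alpha-1)z(x)>0,\qquad(2\beta-1)\big(b_\nu(x)+\alpha\mu_\nu z(x)\big)>0.$$

The predictions on half $\nu$ are then

$$a_\nu+\zeta_\nu\rho(z)+\rho\big(b_\nu+\mu_\nu\rho(z)\big). \tag{7}$$

**Lemma 2.** *There are a patch $P^\circ$, a neighborhood $\mathcal N$ of it, a number $\gamma_0>0$ and an integer $\kappa\ge9$ such that every $P\in\mathcal N$ has the following properties.*

1. *The loss of each group, as a function on $\mathrm{Aff}$, has a minimizer with positive definite Hessian.*
2. *For $\gamma\in[0,\gamma_0]$, the function $L_P-\gamma s$ has an admissible critical point $\xi_P(\gamma)$ with positive definite Hessian, smooth in $\gamma$.*
3. *Its $s$-coordinate satisfies $s_P'>0$, $s_P(0)<\frac1{3\kappa}$ and $s_P(\gamma_0)>\frac2{3\kappa}$.*

*For every sample $(x_1,x',y)$ of $P^\circ$, the point $(0,x')$ lies in the open ball and $((0,x'),y)\in\operatorname{supp}\mathcal D_0$.*

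*Proof.* **Step (a). Construct $P^\circ$.** Call $(x',\bar y)$ a *site* if $\bar y$ minimizes the summed loss of a finite nonempty list of labels $y$ with $((0,x'),y)\in\operatorname{supp}\mathcal D_0$. Each band contains $d+1$ affinely independent sites.

In case (a), this holds because two fixed values of $\bar y$ are available at every $x'$. For regression, take two labels from the support. For the logistic loss, the lists $(1,-1)$ and $(1,1,-1)$ give $0$ and $\log2$. In case (b), it holds because $f_*(0,\cdot)$ is not affine on any band.

Let $\xi^\circ$ be given by

$$z=x_1,\quad a_\nu=-M-x_1,\quad\zeta_\nu=2,\quad b_\nu=x_2-r_{2\nu-1},\quad\mu_1=\mu_2=\mu.$$

Index the bands by $(\nu,\beta)$, where $\beta=1$ means $b_\nu>0$. For each chosen site and each $\alpha$, solve $f_{\nu\alpha\beta}(x_1,x')=\bar y$:

$$x_1=(2\alpha-1)\frac{\bar y+M-\beta b_\nu(x')}{1+\alpha\beta\mu}.$$

Place the site's list of labels at this input, in group $(\nu,\alpha,\beta)$. Taking $M$ large and then $\mu$ small makes $\xi^\circ$ admissible.

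In each group the map from sites to inputs is an affine isomorphism, so the inputs affinely span $\mathbb R^d$. The predictions minimize the loss at every input. This proves property 1 for $P^\circ$. Since (6) is an immersion, $\xi^\circ$ minimizes $L_{P^\circ}$ with positive definite Hessian.

**Step (b). Perturb.** The implicit function theorem gives properties 1 and 2 for small $\mathcal N$ and $\gamma_0$, with $\xi_P(\gamma)$ jointly continuous. Differentiating the critical point equation shows that $s_P'$ is the $(s,s)$ entry of the inverse Hessian, which is positive. Thus $s_{P^\circ}(0)=0<s_{P^\circ}(\gamma_0)$. Choose $\kappa$ large and shrink $\mathcal N$ to obtain property 3. ∎

A *slab* is a set $\{x:x_1\in J'\}$, where $J'$ is an interval. Call it *good* if the list of all its samples, after reordering and an increasing affine change of $x_1$, is a patch in $\mathcal N$.

**Lemma 3.** *There is $c_1>0$ such that, for all large $n$, there are at least $c_1n$ disjoint good slabs with probability at least $1-e^{-c_1n}$.*

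*Proof.* Let $P^\circ$ have $n_0$ samples. Choose $\eta>0$ so that moving each coordinate by less than $\eta$ keeps it in $\mathcal N$. Choose $M_0$ so that all these moved samples have $|x_1|<M_0$.

By Assumption 2, there are an interval $J$ around $0$ and $c_2>0$ such that

$$\mathcal D\big(x_1\in J',\ \|x'-x'_0\|_\infty<\eta,\ |y-y_0|<\eta\big)\ge c_2|J'|$$

for every interval $J'\subset J$ and every pair $(x'_0,y_0)$ occurring in $P^\circ$. In case (b), this uses the continuity of $f_*$.

Divide $J$ into $n$ equal half-open intervals and rescale each to $[-M_0,M_0)$. In each slab, the $\eta$-box around a sample of $P^\circ$ has probability at least $c_3/n$, for some $c_3>0$. At least $n/2$ slabs have total probability at most $2/n$. Each of those is good with probability at least

$$\binom n{n_0}\Big(\frac{c_3}{n}\Big)^{n_0}\Big(1-\frac2n\Big)^{n-n_0}\ge c_4>0.$$

Changing one sample changes the number of good slabs by at most $2$. By the bounded differences inequality (McDiarmid, 1989), this number falls $t$ or more below its mean with probability at most $e^{-t^2/(2n)}$. Take $t=c_4n/4$. ∎

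### A.3 Stage (3)

Take $\Psi$ from Lemma 1. Append trivial ratios $X^{jc}(\{1\})/X^{jc}(\{1\})$, using all four positions, until

$$\Psi=\prod_{r=1}^{\kappa E}\frac{X^{j_rc_r}(K_r)}{X^{j_rc_r}(K'_r)}.$$

Put $I=3\kappa E$, and suppose that there are $2I+1$ disjoint good slabs. Number them from left to right, and use the even-numbered ones as patches $P_1,\dots,P_I$. On each patch we use its rescaled coordinate $x_1$.

The other samples form $I+1$ *stretches*, lying before, between and after the patches. We predict on each stretch with one affine function. A stretch contains a good slab, and hence a group whose loss on $\mathrm{Aff}$ is convex with a strict minimum, so coercive. Since $l\ge0$, the loss of the stretch is also coercive. It has a minimizer with positive definite Hessian.

From now on, $\xi$ collects the parameters $\xi_i$ of all patches and the affine functions of all stretches. Let $H(\xi)$ be their total loss divided by $n$, and let

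$$\mathcal Z=\Big\{(\xi,X):X\in\mathcal M,\ \sum_{i=1}^Is_i=\log\Psi(X)\Big\}.$$

This is a smooth manifold, because the equation determines $s_I$.

**Lemma 4.** *Let $\Gamma\subset\mathcal Z$ be compact, with every $\xi_i$ admissible on $\Gamma$. Consider a network with at least four hidden layers of width at least $C_5d(N+I)$, where $C_5$ is an absolute constant. There are a cell $\mathcal C$, an open set $\mathcal O\subset\mathcal C$ and a smooth map $\pi:\mathcal O\to\mathcal Z$ such that:*

1. *$\hat{\mathcal R}=H\circ\pi$ on $\mathcal O$;*
2. *$\pi$ has a smooth right inverse $\Theta$ near $\Gamma$, whose networks leave two neurons of each hidden layer unused;*
3. *the preimage under $\pi$ of every compact set is closed in $\mathcal C$.*

*Proof.* **Step (a). Assign the ratios to patches.** Introduce numbers $t_{jk}$ and $q_{kc}$, for $j\in\{0,1,2\}$, $k\in[N+\kappa E]$ and $c\in\{0,1\}$. They will represent the registers through

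$$X_k^{jc}=t_{jk}q_{kc}\qquad(k\le N,\ j\le1). \tag{8}$$

Put $k_r=N+r$, with $r$ read cyclically. Label the patches by pairs in $[\kappa E]\times[3]$. Give patch $i$ an index $j(i)$, and give its half $\nu$ a pair $(K_{i\nu},c_{i\nu})$, as follows.

| Patch | $j(i)$ | Half 1 | Half 2 |
|---|---|---|---|
| $(r,1)$ | $j_r$ | $(K_r,c_r)$ | $(\{k_r\},0)$ |
| $(r,2)$ | $j_r$ | $(\{k_r\},1)$ | $(K'_r,c_r)$ |
| $(r,3)$ | $2$ | $(\{k_r\},0)$ | $(\{k_{r+1}\},1)$ |

Define

$$m_{i\nu}=\sum_{k\in K_{i\nu}}t_{j(i)k}\,q_{kc_{i\nu}}.$$

The quotients $m_{i1}/m_{i2}$ of patches $(r,1)$ and $(r,2)$ multiply to the $r$th ratio times $q_{k_r1}/q_{k_r0}$. Those of all patches $(r,3)$ multiply to $\prod_rq_{k_r0}/q_{k_r1}$. Hence, whenever all $m_{i\nu}$ are nonzero,

$$\prod_i\frac{m_{i1}}{m_{i2}}=\Psi(X). \tag{9}$$

Conversely, given $(\xi,X)\in\mathcal Z$, we can choose positive $t,q$ smoothly so that (8) holds and $m_{i1}/m_{i2}=e^{s_i}$ for every $i$. For $k\le N$ and $j\le1$, take $t_{jk}=X_k^{j0}$ and $q_{kc}=X_k^{0c}/X_k^{00}$. Set $q_{k_r0}=1$. Patch $(r,1)$ then determines $t_{j_rk_r}$, and patch $(r,2)$ determines $q_{k_r1}$. Set $t_{2k_1}=1$, and let patch $(r,3)$ determine $t_{2k_{r+1}}$ for $r<\kappa E$. The last equation follows from (9) and the definition of $\mathcal Z$. Set all remaining numbers to $1$.

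With $\sigma_i=\mu_{i2}/m_{i2}$, we now have $\sigma_im_{i\nu}=\mu_{i\nu}$ for both halves.

**Step (b). Build a ReLU network.** For now, allow connections that skip layers. Let $(\xi,X)$ range over a compact neighborhood of $\Gamma$ on which admissibility holds. Call patches and stretches *blocks*, and call halves and stretches *parts*.

*Layer 1.* For each block, choose a basis of $\mathrm{Aff}$ whose members are negative on earlier blocks and positive on this and later blocks. Such functions form a nonempty open set, so a basis exists. Use them as preactivations. By triangularity, the outputs span all functions that are affine on each block.

*Layer 2.* For each part, use $d+1$ *selectors*. Their preactivations are $-1$ outside its block. On its block they form a basis of $\mathrm{Aff}$, positive on the part and negative on the other half, if there is one. The selector outputs span all functions that are affine on each part.

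Also use three *probes*. Probe $j$ has preactivation $\sigma_iz_i$ on each patch with $j(i)=j$, and $-1$ on the other blocks. Denote its output by $Y_j$.

*Layer 3.* Let $M$ be large. For each $k\in[N+\kappa E]$, use a unit with preactivation

$$\sum_jt_{jk}Y_j+\begin{cases}t_{j(i)k}\,b_{i\nu}/m_{i\nu}&\text{on halves }(i,\nu)\text{ with }k\in K_{i\nu},\\-M&\text{on the other parts.}\end{cases}$$

Its output $U_k$ vanishes on the other parts. On the indicated halves,

$$U_k=\frac{t_{j(i)k}}{m_{i\nu}}\rho\big(b_{i\nu}+\mu_{i\nu}\rho(z_i)\big).$$

For each half $(i,\nu)$, also use a *correction unit*. Its preactivation is $(\zeta_{i\nu}/\sigma_i)Y_{j(i)}\pm M$, with the plus sign exactly on that half.

*Layer 4.* Use one *context unit* with preactivation $\sum_k(q_{k1}-q_{k0})U_k\pm M$, with the plus sign exactly on the halves with $c_{i\nu}=1$.

*Output.* Add $\sum_kq_{k0}U_k$, the context unit and all correction units. Use the selectors to cancel the constants $M$, to add $a_{i\nu}$ on each half, and to add the prescribed affine function on each stretch.

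By compactness, one $M$ makes every term $\pm M$ determine the sign of its preactivation. On half $(i,\nu)$, the total coefficient of $U_k$ is $q_{kc_{i\nu}}$, so the output is (7). All weights are smooth in $(\xi,X)$. All preactivations at the samples are nonzero, with signs independent of $(\xi,X)$.

**Step (c). Replace ReLU by $h$.** Choose a breakpoint $x_*$ of $h$, with slopes $h_-,h_+$ and jump $\Delta=h_+-h_-\ne0$. Choose $x_\circ$ inside a piece of nonzero slope. For bounded $x$ and small $\eta>0$,

$$x=\frac{h(x_\circ+\eta x)-h(x_\circ)}{\eta h'(x_\circ)},\qquad\rho(x)=\frac{h(x_*+\eta x)-h(x_*)-\eta h_-x}{\eta\Delta}.$$

Replace each ReLU unit by two neurons: a *switch* near $x_*$ and a linear neuron near $x_\circ$. Carry values across layers, and the output through any layers after the fourth, by further linear neurons. Give unused neurons zero incoming and outgoing weights and bias $x_\circ$. By compactness, one $\eta$ suffices.

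This defines a smooth family $\Theta(\xi,X)$ of networks of the required architecture, using $O(d(N+I))$ neurons per layer. They all lie in one cell $\mathcal C$. Its activation pattern has three properties:

- The pattern of layer 1 is constant on each block, and the whole pattern is constant on each stretch.
- Within half $(i,\nu)$, only the switch of probe $j(i)$ and the switches $k\in K_{i\nu}$ change pieces. They do so according to $\alpha$ and $\beta$, respectively.
- On half $(i,\nu)$, the pattern from layer 4 onward depends only on $c_{i\nu}$.

**Step (d). Analyze the whole cell.** Let $\theta\in\mathcal C$ be arbitrary. On each group and each stretch, replacing the activations by their assigned linear pieces expresses the output as an affine function of $x$. Its coefficients are polynomial in $\theta$. Write the preactivation of each switch as $x_*+\eta Z$, and call $Z$ its normalized preactivation. Moving that switch from its left piece to its right piece adds $\eta\Delta Z$ to its output.

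Define $t_{jk}(\theta)$ as $\Delta$ times the weight from the switch of probe $j$ to switch $k$. Define $q_{kc}(\theta)$ as $\eta\Delta$ times the derivative of the network output with respect to the output of switch $k$, under the later-layer pattern $c$. On the family $\Theta$, these agree with the numbers of Step (a). Define $X(\theta)$ and $m_{i\nu}(\theta)$ by the same formulas as there.

Let $Z_i\in\mathrm{Aff}$ be the normalized preactivation of probe $j(i)$ on patch $i$. It is common to both halves. Changing $\alpha$ from $0$ to $1$ adds a scalar multiple of $Z_i$ to every third-layer preactivation. For switch $k$, the normalized increment is $t_{j(i)k}Z_i$. Changing $\beta$ from $0$ to $1$ therefore adds

$$\sum_{k\in K_{i\nu}}q_{kc_{i\nu}}\big(B_k+\alpha t_{j(i)k}Z_i\big)$$

to the output, where $B_k$ is the normalized preactivation of switch $k$ at $\alpha=0$. The four affine functions on this half thus have the form

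$$a+\alpha\zeta Z_i+\beta b+\alpha\beta\,m_{i\nu}Z_i,\qquad a,b\in\mathrm{Aff},\ \zeta\in\mathbb R. \tag{10}$$

Let $\sigma_i(\theta)$ be the $x_1$-coefficient of $Z_i$, and put $\mu_{i\nu}=\sigma_im_{i\nu}$. Let $\mathcal O\subset\mathcal C$ be the open set where all $\mu_{i\nu}$ and all entries of $X$ are positive. There, (10) has the form (6), with $z_i=Z_i/\sigma_i$. This defines $\xi(\theta)$ smoothly, and (9) gives $\sum_is_i=\log\Psi(X)$.

Let $\pi(\theta)$ consist of $\xi(\theta)$ and the registers divided entrywise by $X_1$. Property 1 holds by construction. Property 2 holds because (6) is injective and every group and stretch affinely spans $\mathbb R^d$.

For property 3, suppose that points of $\mathcal O$ converge to $\theta\in\mathcal C$ while their images stay in a compact set. Pass to a subsequence whose images converge. Then $\mu_{i\nu}(\theta)>0$, so every $m_{i\nu}(\theta)$ is nonzero. Each $X_k^{jc}(\theta)$ is a positive multiple of $X_1^{jc}(\theta)\ge0$. Because of the trivial ratios, $X_1^{jc}$ is one of the $m_{i\nu}$, so it is positive. Hence $\theta\in\mathcal O$, and its image lies in the compact set. ∎

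### A.4 Stage (4)

Work on the event of Lemma 3. Since $2I+1\le7\kappa C_0T$, there are enough good slabs for every $F$ of size $T\le cn$, if $c\le c_1$ is small enough. Decreasing $c$ makes the theorem vacuous for the finitely many $n$ excluded in Lemma 3. The width required by Lemma 4 is at most $CT$.

**Step (a). Minimize out the other variables.** By Lemma 2, $\sum_is_{P_i}(\gamma)$ has positive derivative, is below $E$ at $0$, and is above $2E$ at $\gamma_0$. It therefore has a smooth inverse $\gamma(S)\in(0,\gamma_0)$ for $S\in(E,2E)$.

Use coordinates $(u,\chi)$ on $\mathcal Z$, where $\chi=(e,\xi')$ and $\xi'$ is $\xi$ with $s_I$ omitted. For $u$ near $Q$, put $S=\log\Psi(u,0)$ and $\gamma=\gamma(S)$. Define $\chi_*(u)$ by taking $e=0$, $\xi_i=\xi_{P_i}(\gamma)$, and the optimal affine function on each stretch. The choice of $\gamma$ makes this a point of $\mathcal Z$.

Fix $u$ and this value of $\gamma$. On $\mathcal Z$,

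$$nH=\Big[nH(\xi)-\gamma\sum_is_i\Big]+\gamma\log\Psi(u,e).$$

At $\chi_*(u)$, the bracket has zero gradient and positive definite Hessian as a function of $\xi$. By (3), the last term has zero gradient and positive definite Hessian as a function of $e$. Thus $\chi_*(u)$ is critical in $\chi$. The Hessian in $\chi$ is a sum of two positive semidefinite forms, which vanish together only when both $\xi'$ and $e$ are unchanged. It is therefore positive definite.

The critical value depends on $u$ only through $S$. Its derivative in $S$ is

$$\frac1n\sum_i\gamma\,s_{P_i}'(\gamma)\,\gamma'(S)=\frac\gamma n>0.$$

By (2), the critical value is $\psi(F(u))$ for a smooth $\psi$ with $\psi'>0$.

**Step (b). Construct the coordinates.** Let $\Gamma=\{(u,\chi_*(u)):u\in Q\}$. Taylor's formula with integral remainder gives

$$H=\psi(F(u))+(\chi-\chi_*(u))^{\top}W(u,\chi)\,(\chi-\chi_*(u)),$$

where $W$ is smooth, symmetric and positive definite near $\Gamma$. Put $v=W^{1/2}(\chi-\chi_*(u))$. Then

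$$H=\psi(F(u))+\|v\|^2 \tag{11}$$

near $\Gamma$, and $(u,v)$ has invertible differential along $\Gamma$.

Apply Lemma 4 to $\Gamma$, and regard $u,v$ as functions of $\theta$ through $\pi$. Put $\theta_*(u)=\Theta(u,\chi_*(u))$, for $u$ in a slightly larger open cube. Since $\pi$ has a right inverse, it is a submersion at these points. The kernels of its differential form a vector bundle over a cube, which is trivial. We can therefore choose smoothly varying linear maps $\Lambda(u)$ from parameter space to $\mathbb R^b$ that are isomorphisms on these kernels. Define

$$w(\theta)=\Lambda(u(\theta))\big(\theta-\theta_*(u(\theta))\big).$$

The map $(u,v,w)$ has invertible differential along the compact set $\theta_*(Q)$ and maps it bijectively onto $Q\times\{0\}\times\{0\}$. It is consequently a diffeomorphism between neighborhoods of these sets. Let $\Omega$ be the preimage, under this diffeomorphism, of $(-1,1)^p\times B^a\times B^b$ with sufficiently small balls. Equation (1) follows from (11) and Lemma 4.

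**Step (c). Prove suboptimality.** At $\theta_*(u)$, consider the linear functional

$$\phi\longmapsto\sum_{i=1}^n\partial_{\hat y}l\big(y^{(i)},f_{\theta_*(u)}(x^{(i)})\big)\,\phi(x^{(i)})$$

on functions of the input. It is nonzero: the derivative of the predictions in $s_1$ is such a function, and the functional takes the value $\partial_sL_{P_1}=\gamma>0$ on it.

The functions $\rho(g)$ with $g\in\mathrm{Aff}$ span all functions on a finite set. Indeed, order the distinct inputs by a generic linear function and place one threshold just before each, which gives a triangular system. Hence the functional is nonzero on some $\rho(g)$. The unused neurons can add a small multiple of $\rho(g)$, of either sign, to the predictions. One sign lowers the risk. Thus $\psi(F(u))>\inf\hat{\mathcal R}$, and Theorem 1 follows. ∎

## Appendix B. Proofs of Corollary 1, Theorem 2 and Corollary 2

### B.1 Critical points

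*Proof of Corollary 1.* Differentiate (1). The gradient vanishes exactly when $\nabla F(u)=0$ and $v=0$. There the Hessian is $\psi'\nabla^2F\oplus2\,\mathrm{Id}\oplus0$. Since $\psi$ is strictly increasing, local minimality and the order of the values are also preserved.

For the first claim, $\phi(x)=18x^4-4x^3-6x^2$ has local minima at $-1/3$ and $1/2$, with different values. Hence $F=\sum_{i=1}^p2^i\phi(u_i)$ has $2^p$ local minima with pairwise different values. Its size is $O(p)$.

For the second claim, approximate the given function in $C^2(Q)$ by a polynomial with rational coefficients. A sufficiently close approximation has the same number of critical points, with the same indices and order. Clear denominators and apply Theorem 1. ∎

### B.2 Topology of valleys

*Proof of Theorem 2.* The set $V$ is compact. As a component of an algebraic set, it is also path connected and open in its level set. Put

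$$\mathcal V=\pi^{-1}\{(u,\chi_*(u)):u\in V\}.$$

By Lemma 4, $\mathcal V$ is closed in the cell. Equation (11) describes the risk near every point of $\mathcal V$. It shows that these points are local minima with a common risk, and that any nearby point with that risk has $v=0$ and $u\in V$. Thus $\mathcal V$ is both open and closed in the corresponding level set of the cell. It is therefore a union of entire valleys.

The path connected set $\theta_*(V)$ lies in one of them, and $\theta\mapsto\theta_*(u(\theta))$ retracts that valley onto $\theta_*(V)$. Different choices of $V$ give disjoint sets $\mathcal V$.

Now take a finite connected simplicial complex with vertex set $[p]$, and let

$$F(u)=(4\|u\|^2-1)^2+\sum_{K\text{ not a face}}\ \prod_{i\in K}u_i^2,$$

where $K$ ranges over nonempty subsets of $[p]$. The nonnegative part $V_+$ of the zero set is homeomorphic to the complex by radial projection. Let $V$ be the component of the zero set containing $V_+$. Taking coordinatewise absolute values retracts $V$ onto $V_+$. Composing the two retractions proves the last assertion. ∎

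### B.3 Flatness and volume

*Proof of Corollary 2.* Take $F=\sum_{i=1}^pu_i^{2D}$, which has size $O(p\log D)$. Since $\psi'(0)>0$, equation (1) gives the stated estimate near the origin.

The nearby local minima form the set $\{u=0,\ v=0\}$. Along $v=0$, the distance to this set is comparable to $\|u\|$, while the excess risk is comparable to $\|u\|^{2D}$. Quadratic growth therefore fails.

Finally, the sublevel set at height $R_0+t$ lies between two boxes, each with $p$ sides of order $t^{1/(2D)}$, $a$ sides of order $t^{1/2}$, and $b$ sides of constant length. The Jacobian of the coordinates is locally bounded above and below, which gives the volume. ∎
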